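\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathbf{T}}
\newcommand{\e}{\mathbf{e}}

\title{On a short derivation of the Dirichlet--Neumann convergence rate for two coupled heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the convergence rate that Monge and Birken obtained for the Dirichlet-Neumann coupling of two 1D linear heat equations, discretized by implicit Euler, finite volumes and linear finite elements on two uniform meshes. We give a short proof, based on the fact that eliminating one grid point is the addition theorem of the hyperbolic cotangent. This yields the rate in closed form, and we verify that it equals their formula. On fixed meshes the rate tends to zero with the time step. For large time steps it tends to the aspect ratio multiplied by the ratio of the conductivities. Their preprint states the latter value also for mesh refinement at a fixed time step. We show that this holds exactly when the two diffusivities agree, and find the limit in general.
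\end{abstract}

\textit{Keywords:} Conjugate Heat Transfer, Dirichlet-Neumann Iteration, Transmission Problem, Schur Complement

\section{Introduction}

The Dirichlet-Neumann iteration couples two existing solvers by passing a temperature in one direction and a heat flux in the other. It is widely used in thermal fluid structure interaction, where a finite volume method (FVM) for the fluid typically meets a finite element method (FEM) for the structure \cite{BGKM}. Every iteration calls both solvers, so the convergence rate largely decides the cost of a time step.

Henshaw and Chand \cite{HC} computed this rate for heat equations that are discrete in time and continuous in space. For the fully discrete FVM-FEM coupling in 1D, Monge and Birken \cite{MB} found an exact formula and studied its limits. They diagonalize two Toeplitz matrices, which leaves three trigonometric sums in the result, and evaluate further sums for the asymptotics. The same technique was later applied to waveform relaxation \cite{MB2,MMB} and to surface-subsurface flow \cite{SBD}. For the steady 1D problem, G\"ortz and Birken \cite{GB} obtained the rate on arbitrary meshes.

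The closest alternative is to solve the difference equations. Birken and Kotarsky \cite{BK} do so for waveform relaxation with centered finite differences on both domains. They compute the characteristic roots, fit the general solution to the boundary conditions, insert it into the flux condition and then approximate the roots for small and large CFL numbers. Their scheme contains neither the one-sided flux nor the finite element mass matrix of \cite{MB}. With that mass matrix, the characteristic equation degenerates at CFL number $1/6$, where its roots change sign.

Here we prove the result of \cite{MB} without eigenvectors and without solving for the grid function. We follow a single number, the Schur complement, as cells are added to a mesh. One recursion covers both discretizations and all time steps, and the addition theorem for $\coth$ solves it. The limits then follow from $\coth x\ge1$ and the continuity of $x\coth x$. This also corrects the limit given in \cite{MB} for mesh refinement at a fixed time step.

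The recursion itself is classical: it is the rule for the input impedance of a ladder network or transmission line. It appears for discrete Dirichlet-to-Neumann maps in the work of Druskin, G\"uttel and Knizhnerman \cite{DGK}, and Guddati, Druskin and Vaziri Astaneh \cite{GDV} propagate such maps through linear elements. Li, Xi and Saad \cite{LXS} solve the equivalent recursion for the pivots with Chebyshev polynomials. Our contribution is its use for the present theorem.

Section 2 sets up the discrete iteration and recalls the statements to be proved. Section 3 contains the proof. Two variants of the coupling are treated in section 4, and section 5 evaluates the formulas for some examples.

\section{The Coupled Heat Equations}

\subsection{Model Problem}

Let $\Omega_1=[-1,0]$ and $\Omega_2=[0,1]$. For constants $\alpha_m,\lambda_m>0$, the temperatures satisfy
\begin{align}
\begin{split}
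&\alpha_m\partial_tu_m=\lambda_m\partial_{xx}u_m\ \text{ in }\Omega_m,\quad m=1,2,\qquad u_1(-1,t)=u_2(1,t)=0,\\
&u_1=u_2\ \text{ and }\ \lambda_1\partial_xu_1=\lambda_2\partial_xu_2\ \text{ at }x=0,
\end{split}
\end{align}
with given initial data. Here $\lambda_m$ is the conductivity and $D_m=\lambda_m/\alpha_m$ the diffusivity. Time is discretized by implicit Euler with step $\Delta t>0$.

\subsection{Semidiscrete Rate}

Put $\kappa_m=1/\sqrt{D_m\Delta t}$ and $\Phi(x)=x\coth x$, with $\Phi(0)=1$. The function $\Phi$ is continuous on $[0,\infty)$. It is strictly increasing, since $\Phi'(x)=(\sinh 2x-2x)/(2\sinh^2x)$. In this notation, the rate of Henshaw and Chand as quoted in \cite[(18)]{MB} is
\begin{equation}\label{beta}
\beta=\frac{\lambda_1}{\lambda_2}\,\frac{\Phi(\kappa_1)}{\Phi(\kappa_2)}.
\end{equation}
For us, \eqref{beta} serves only as a definition.

\subsection{Discretization}

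We take the scheme of \cite[Section 5]{MB}. The domain $\Omega_m$ carries a uniform mesh with $N_m$ interior nodes, where $N_1\ge2$ and $N_2\ge1$. Write
\[
n_m=N_m+1,\quad \Delta x_m=\frac1{n_m},\quad r=\frac{\Delta x_2}{\Delta x_1},\quad
\mu_m=\frac{\lambda_m\Delta t}{\Delta x_m^2},\quad z_m=\frac{\alpha_m}{\mu_m}=\frac{\kappa_m^2}{n_m^2}.
\]
Thus $r$ is the aspect ratio and $z_m$ the inverse CFL number.

Data from the previous time step do not affect the rate, so we set them to zero. Let $u_{m,j}$ be the value in $\Omega_m$ at distance $j\Delta x_m$ from the interface. The stiffness stencil is $\mu_m(-1,2,-1)$. The mass stencil is $\alpha_1(0,1,0)$ for the FVM and $\frac{\alpha_2}{6}(1,4,1)$ for the FEM. Hence both schemes read
\begin{equation}\label{interior}
-b_mu_{m,j-1}+2a_mu_{m,j}-b_mu_{m,j+1}=0\quad(1\le j\le N_m),\qquad u_{m,n_m}=0,
\end{equation}
where
\[
a_1=1+\frac{z_1}2,\quad b_1=1,\qquad a_2=1+\frac{z_2}3,\quad b_2=1-\frac{z_2}6.
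\]
Note that $a_m>|b_m|$. The interface equation uses Green's formula on $\Omega_2$ and a second order one-sided difference on $\Omega_1$. With the scaling of \cite{MB}, it is
\begin{equation}\label{interface}
\mu_2\,(a_2u_{2,0}-b_2u_{2,1})=-\frac{\mu_1}{2}\,(3u_{1,0}-4u_{1,1}+u_{1,2}).
\end{equation}

\subsection{Dirichlet-Neumann Iteration}

Given $u_\Gamma^k$, solve \eqref{interior} on $\Omega_1$ with $u_{1,0}=u_\Gamma^k$. Then solve \eqref{interior} and \eqref{interface} on $\Omega_2$ and set $u_\Gamma^{k+1}=u_{2,0}$.

Let $\T^{(m)}=\operatorname{tridiag}(-b_m,2a_m,-b_m)\in\mathbb R^{N_m\times N_m}$, and let $\e_j$ be the $j$-th unit vector. By \eqref{interior}, the interior values on $\Omega_m$ are $b_mu_{m,0}(\T^{(m)})^{-1}\e_1$. Inserting them into \eqref{interface} gives $u_\Gamma^{k+1}=\Sigma u_\Gamma^k$ with $\Sigma=-S^{(1)}/S^{(2)}$ and
\begin{align}
S^{(1)}&=\frac{\mu_1}2\,(3-4v_1+v_2),\qquad \mathbf v=(\T^{(1)})^{-1}\e_1,\label{S1}\\
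S^{(2)}&=\mu_2\left(a_2-b_2^2\,\e_1^T(\T^{(2)})^{-1}\e_1\right).\label{S2}
\end{align}
These are the Schur complements \cite[(34)--(35)]{MB}, with the nodes of $\Omega_1$ listed in reverse order. The convergence rate is $|\Sigma|$.

\subsection{Fully Discrete Rate}

The main result of \cite{MB} is the formula
\begin{equation}\label{MBformula}
|\Sigma|=\frac{3\Delta x_2^2\left(3\lambda_1\Delta t-2\lambda_1^2\Delta x_1\Delta t^2(4s_1-s_0)\right)}
{\Delta x_1^2\left(2(\alpha_2\Delta x_2^2+3\lambda_2\Delta t)-\Delta x_2(\alpha_2\Delta x_2^2-6\lambda_2\Delta t)^2s_2\right)},
\end{equation}
where, in our notation,
\begin{gather*}
s_0=\sum_{i=1}^{N_1}\frac{\sin(i\pi/n_1)\sin(2i\pi/n_1)}{2\lambda_1\Delta t\,(a_1-\cos(i\pi/n_1))},\qquad
s_1=\sum_{i=1}^{N_1}\frac{\sin^2(i\pi/n_1)}{2\lambda_1\Delta t\,(a_1-\cos(i\pi/n_1))},\\
s_2=\sum_{i=1}^{N_2}\frac{\sin^2(i\pi/n_2)}{6\lambda_2\Delta t\,(a_2-b_2\cos(i\pi/n_2))},
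\end{gather*}
together with its behaviour for small and large time steps on fixed meshes:
\begin{equation}\label{MBlimits}
\lim_{\Delta t\to0}|\Sigma|=0,\qquad \lim_{\Delta t\to\infty}|\Sigma|=\delta_r:=r\,\frac{\lambda_1}{\lambda_2}.
\end{equation}
The second limit is the one announced in the abstract of \cite{MB}. In section 5 of the arXiv version, to which we refer throughout, $\delta_r$ is stated as the limit for $\Delta x_1\to0$ with $r$ and $\Delta t$ fixed. That statement is false for $D_1\ne D_2$. We prove \eqref{MBformula} and \eqref{MBlimits}, and show that the limit under refinement is $r\beta$.

\section{One-Dimensional Convergence Analysis}

We first compute $|\Sigma|$, then take the limits, and finally convert the result into the form \eqref{MBformula}.

Fix real numbers $a>|b|$. The matrix $\T_n=\operatorname{tridiag}(-b,2a,-b)\in\mathbb R^{n\times n}$ is strictly diagonally dominant and hence invertible. The Schur complement of a mesh with $n$ cells is
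\[
\sigma_1=a,\qquad \sigma_n=a-b^2\,\e_1^T\T_{n-1}^{-1}\e_1\quad(n\ge2).
\]
Deleting the first row and column of $\T_n$ leaves $\T_{n-1}$. Eliminating this block replaces the first diagonal entry $2a$ by $a+\sigma_n$, so
\begin{equation}\label{pivot}
\e_1^T\T_n^{-1}\e_1=\frac1{a+\sigma_n}\qquad(n\ge1).
\end{equation}
With $g=\sqrt{a^2-b^2}$, this gives
\[
\sigma_{n+1}=a-\frac{b^2}{a+\sigma_n}=\frac{a\sigma_n+g^2}{a+\sigma_n}.
\]
Now write $a=g\coth\theta$ with $\theta\in(0,\infty]$, where $\coth\infty=1$ covers the case $b=0$. Since $\coth(x+y)=(\coth x\coth y+1)/(\coth x+\coth y)$, induction on $n$ yields
\begin{equation}\label{key}
\sigma_n=g\coth(n\theta)\ge g.
\end{equation}

We apply this with $(a,b)=(a_m,b_m)$, for which
\[
g_1=\sqrt{z_1+z_1^2/4},\qquad g_2=\sqrt{z_2+z_2^2/12},\qquad \tanh\theta_m=g_m/a_m,
\]
and abbreviate $\sigma^{(m)}=g_m\coth(n_m\theta_m)$. On the FEM side, \eqref{S2} and $g_2>z_2/\sqrt{12}$ give at once
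\begin{equation}\label{S2final}
S^{(2)}=\mu_2\sigma^{(2)}>\alpha_2/\sqrt{12}.
\end{equation}
On the FVM side, $b_1=1$ implies $v_1=a_1-\sigma^{(1)}$, and the first row of $\T^{(1)}\mathbf v=\e_1$ says $v_2=2a_1v_1-1$. Therefore \eqref{S1} becomes
\begin{equation}\label{S1final}
\frac{S^{(1)}}{\mu_1}=(1-v_1)+\frac{z_1v_1}2=\frac{z_1^2}4+\left(1-\frac{z_1}2\right)\sigma^{(1)}.
\end{equation}
By \eqref{pivot} and \eqref{key}, we have $0<v_1\le1/(a_1+g_1)<1/(1+z_1)$. The middle expression in \eqref{S1final} thus shows
\begin{equation}\label{S1bound}
0<S^{(1)}<\tfrac32\mu_1.
\end{equation}
Both Schur complements are positive, and $\mu_1/\mu_2=r^2\lambda_1/\lambda_2$. For all time steps and meshes, the convergence rate is therefore
\begin{equation}\label{closed}
\boxed{\;|\Sigma|=r^2\,\frac{\lambda_1}{\lambda_2}\;
\frac{z_1^2/4+(1-z_1/2)\,g_1\coth(n_1\theta_1)}{g_2\coth(n_2\theta_2)}.\;}
\end{equation}

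We turn to the asymptotics, keeping the materials fixed. Dividing \eqref{S1bound} by \eqref{S2final} gives
\begin{equation}\label{small}
|\Sigma|<3\sqrt3\,\frac{\lambda_1\Delta t}{\alpha_2\Delta x_1^2},
\end{equation}
which proves the first limit in \eqref{MBlimits}.

Large time steps and fine meshes can be treated together. Take any sequence of time steps and meshes along which $z_m\to0$ and $\kappa_m\to\kappa_m^*\in[0,\infty)$ for $m=1,2$. Then $a_m\to1$ and $g_m/\sqrt{z_m}\to1$, and hence $\theta_m/\sqrt{z_m}\to1$. Because $n_m\sqrt{z_m}=\kappa_m$, it follows that
\[
n_m\sigma^{(m)}=\frac{g_m}{\theta_m}\,\Phi(n_m\theta_m)\to\Phi(\kappa_m^*),\qquad n_1z_1^2=\kappa_1z_1^{3/2}\to0.
\]
Using $r=n_1/n_2$ in \eqref{closed}, we obtain
\begin{equation}\label{limit}
\frac{|\Sigma|}{\delta_r}=\frac{n_1z_1^2/4+(1-z_1/2)\,n_1\sigma^{(1)}}{n_2\sigma^{(2)}}\;\longrightarrow\;\frac{\Phi(\kappa_1^*)}{\Phi(\kappa_2^*)}.
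\end{equation}
If $\Delta t\to\infty$, then $z_m\le\kappa_m^2\to0$, whatever the meshes are. Thus $|\Sigma|/\delta_r\to1$ uniformly in the meshes, which proves the second limit in \eqref{MBlimits}. If instead $\Delta t$ and $r$ are fixed and $\Delta x_1\to0$, then $\kappa_m$ is constant and $z_m\to0$, so
\begin{equation}\label{refine}
\lim_{\Delta x_1\to0}|\Sigma|=r\beta.
\end{equation}
As $\Phi$ is strictly increasing, this equals $\delta_r$ if and only if $D_1=D_2$.

This completes the convergence analysis. It remains to check that \eqref{closed} can be written as \eqref{MBformula}, which is the only place where sums occur. For $a>|b|$ and $p=e^{-2\theta}=(a-g)/(a+g)\in[0,1)$, the geometric series gives
\[
\frac{ag}{a^2-b^2\cos^2\varphi}=\frac{1-p^2}{1-2p\cos2\varphi+p^2}=1+2\sum_{l\ge1}p^l\cos2l\varphi.
\]
Let $n\ge2$ and average over $\varphi_i=i\pi/n$, $i=0,\dots,n-1$. The mean of $\cos2l\varphi_i$ is $1$ if $n$ divides $l$ and $0$ otherwise. The right hand side therefore has mean $(1+p^n)/(1-p^n)=\coth(n\theta)$, and \eqref{key} yields
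\begin{equation}\label{sum}
a-\sigma_n=\frac{b^2}n\sum_{i=1}^{n-1}\frac{a\sin^2\varphi_i}{a^2-b^2\cos^2\varphi_i}
=\frac{b^2}n\sum_{i=1}^{n-1}\frac{\sin^2\varphi_i}{a-b\cos\varphi_i}.
\end{equation}
The last equality follows by averaging the terms $i$ and $n-i$ of the last sum. On the two domains, \eqref{sum} reads
\[
v_1=2\lambda_1\Delta t\,\Delta x_1s_1,\qquad a_2-\sigma^{(2)}=6\lambda_2\Delta t\,\Delta x_2\,b_2^2s_2.
\]
Moreover, $\sin\varphi\sin2\varphi=2a_1\sin^2\varphi-(a_1-\cos\varphi)(1-\cos2\varphi)$. Dividing by $a_1-\cos\varphi$ and averaging with $n=n_1$ gives
\[
2\lambda_1\Delta t\,\Delta x_1s_0=2a_1v_1-1=v_2.
\]
With these three identities, the numerator in \eqref{MBformula} is $6\Delta x_1^2\Delta x_2^2S^{(1)}$ and the denominator is $6\Delta x_1^2\Delta x_2^2S^{(2)}$. This proves \eqref{MBformula}.

The sums also show why \eqref{refine} differs from the value in \cite{MB}. There, the terms $\alpha_m\Delta x_m^2$ are dropped from the denominators of $s_0,s_1,s_2$ before summing. For fixed $i$ and $\Delta t$, however, they have the same order as the retained terms $\lambda_m\Delta t\,(1-\cos(i\pi\Delta x_m))$.

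\section{Extension of the Analysis}

Two variants of the coupling need no new computation. The first is FEM on both domains with $n_1=n_2=n$. Then $S^{(m)}=\mu_mg_m\coth(n\theta_m)$, with the FEM coefficients for both $m$. As $\Delta t\to0$, we have $\mu_mg_m\to\alpha_m/\sqrt{12}$ and $\tanh\theta_m\to\sqrt3/2$, so $|\Sigma|\to\alpha_1/\alpha_2$, as reported in \cite[Section 6]{MB}. The argument for \eqref{limit} gives the limit $\lambda_1/\lambda_2$ for $\Delta t\to\infty$, and $\beta$ for $n\to\infty$ at fixed $\Delta t$.

The second variant concerns the scaling of \eqref{interface}. Each side of that equation is a heat flux multiplied by $\Delta t/\Delta x_m$, with the mesh width of its own domain. If the heat fluxes themselves are equated, $S^{(m)}$ is replaced by $\Delta x_mS^{(m)}/\Delta t$ and the rate becomes $|\Sigma|/r$. The three limits of section 3 are then $0$, $\lambda_1/\lambda_2$ and $\beta$. The factor $r$ in \eqref{MBlimits} and \eqref{refine} thus comes from the scaling. This is consistent with the mesh independence found in \cite{BK} for finite differences at large CFL numbers.

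\section{Numerical Examples}

A small case can be checked by hand. Take $N_1=N_2=2$, $\alpha_1=\alpha_2=9$ and $\lambda_1=\lambda_2=\Delta t=1$, so that $z_1=z_2=1$. Then $\sigma^{(1)}=9/8$ and $\sigma^{(2)}=724/693$, while $s_0=3/16$, $s_1=9/16$ and $s_2=16/77$. Both \eqref{closed} and \eqref{MBformula} give $|\Sigma|=9009/11584$.

To compare the two nonzero limits, we use the data of \cite{MB} for water and steel: $\lambda_1=0.58$, $\alpha_1=4.1908\cdot10^6$, $\lambda_2=48.9$ and $\alpha_2=3471348$. For $r=1$ and $\Delta t=10$, the rate on fine meshes approaches $\beta\approx0.120$. For $\Delta t\to\infty$ it approaches $\delta_1\approx0.0119$, which is ten times smaller. In particular, although the rate vanishes as $\Delta t\to0$, it need not be monotone in $\Delta t$.

\section{Summary and Conclusions}

We derived the convergence rate of the Dirichlet-Neumann iteration for the 1D FVM-FEM scheme of Monge and Birken, on uniform meshes, from the single identity $\sigma_n=g\coth(n\theta)$. It gives their exact formula, a closed form of it, and the limits $0$ and $r\lambda_1/\lambda_2$ for small and large time steps. Refinement at fixed $\Delta t$ and $r$ leads to $r$ times the semidiscrete rate, which equals $r\lambda_1/\lambda_2$ only for equal diffusivities. Finally, \eqref{small} quantifies the advice to reduce the time step in case of divergence: for this scheme, the iteration converges whenever $\Delta t\le\alpha_2\Delta x_1^2/(3\sqrt3\,\lambda_1)$.

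\end{document}
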